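\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Interactive Hypothesis Testing under Mutual Information Privacy Constraints: The Exact Worst-Case Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A test among $m$ distributions, each with full support on a finite alphabet, is to be run on independent entries held by $n$ respondents. The respondents speak in public, possibly in several rounds. Under each hypothesis, the mutual information between any entry and the transcript must be at most $\epsilon$ bits. We show that the fraction of the non-private Bayes error exponent that can be guaranteed for all such problems is exactly $\min\{1,4(1-2^{-2\epsilon/(m-1)})\}$. Hence $\frac{m-1}{2}\log_2\frac43$ bits per respondent, about $0.21$ bit for a binary test, is the least leakage at which the exponent is always preserved, whatever the alphabet size. Above this threshold, the error probability is asymptotically equal to that of the best test on the raw data. At the threshold, memoryless mechanisms cannot guarantee more than a quarter of the exponent. The proof combines a single-letter characterization of the achievable exponents with sharp reverse data processing inequalities. These also determine which points of the optimal binary error trade-off are always achievable at given budgets. Our protocols use the fact that the constraint is an average: they disclose the data on an event whose probability vanishes under every hypothesis.
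\end{abstract}

\begin{IEEEkeywords}
Hypothesis testing, local privacy, mutual information, interaction, Chernoff information, R\'enyi divergence, reverse data processing.
\end{IEEEkeywords}

\section{Introduction}
Surveys and registries are often compiled in order to decide among a few competing descriptions of a population. The people who supply the data may accept this purpose and still object to revealing their own entries. Randomizing each entry before release protects them, at the apparent cost of a less reliable decision.

Liao, Sankar, Tan and Calmon \cite{Liao} formalized this privacy-utility trade-off (PUT). They bound the mutual information (MI) between an entry and its released version under every hypothesis, and they measure utility by error exponents. They study a single memoryless mechanism, approximate the problem near zero leakage, and leave the other leakage levels open.

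Their formulation raises a basic question. How much must each respondent leak for the test to be as reliable as a test on the raw data, and how much reliability is lost below that level? For a memoryless mechanism in a binary test, the output must determine the likelihood ratio, whose entropy can be arbitrarily large. We keep the same privacy constraints and allow the respondents to be questioned more than once. The required leakage then has a universal bound, and we find the best one.

\subsection{Our Contributions}
Throughout, the hypotheses are distinct and have full support on a finite alphabet. Limits are taken as the number of respondents grows, with the hypotheses fixed. From here on, information is in nats unless bits are specified.
\begin{enumerate}
\item Suppose that each respondent may leak $\epsilon>0$ under each of $m$ hypotheses. Let $E^*$ be the best Bayes error exponent of an interactive protocol, and $C_{\min}$ the best exponent on the raw data. Our main result (Section~\ref{sec:mary}) is
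\begin{equation}\label{eq:main}
\inf_{\cX,\bp_1,\ldots,\bp_m}\frac{E^*}{C_{\min}}
=\min\bigl\{1,\,4\bigl(1-e^{-2\epsilon/(m-1)}\bigr)\bigr\}.
\end{equation}
For $\epsilon>\frac{m-1}{2}\log\frac43$, the ratio of the optimal private and non-private error probabilities tends to one. For memoryless mechanisms the infimum is at most $1-e^{-2\epsilon/(m-1)}$.

\item We prove three sharp inequalities (Section~\ref{sec:re}). Let $\alpha=1-e^{-2\epsilon}$. For any pair $\bp,\bq$, the largest output relative entropy of a mechanism that leaks at most $\epsilon$ under $\bp$ is at least $4\alpha$ times the Chernoff information, provided that $\alpha\le1/4$. For every $\alpha$, it is also at least the R\'enyi divergence of order $\alpha$, and at least the Hoeffding exponent with parameter $\sqrt\alpha$.

\item For binary tests we find the exact budgets at which a given point of the optimal error trade-off, or a given R\'enyi divergence, is preserved for all pairs of hypotheses (Section~\ref{sec:renyi}).

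\item These results rest on a single-letter description of all achievable arrays of $m(m-1)$ error exponents, for every instance and all positive budgets (Section~\ref{sec:char}). It also covers constraints imposed under distributions other than the hypotheses. Three rounds suffice.
\end{enumerate}
The third round is entered with vanishing probability, and it discloses the data. The results therefore describe what an average leakage constraint permits. They do not give a worst-case privacy guarantee; see Remark~\ref{rem:limits}.

\subsection{Related Work}
Without privacy, the achievable exponents were found by Hoeffding \cite{Hoeffding65} and Blahut \cite{Blahut} for two hypotheses, and by Leang and Johnson \cite{Leang} and Tuncel \cite{Tuncel} for several. The closest work on privacy is \cite{Liao}. Gilani et al.~\cite{Gilani} study an MI constraint in a two-terminal test with side information.

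Tay \cite{Tay} studies feedback when messages come from a fixed alphabet, and Joseph et al.~\cite{Joseph} study interaction under local differential privacy. Kazemi, Pensia and Jog \cite{KPJ} show that sequential interaction saves at most a constant factor in binary sample complexity when every channel must lie in a fixed convex set. Braverman et al.~\cite{BGMNW} and Kazemi and Jog \cite{KJ} bound, up to constants, the total information that a broadcast protocol must reveal to achieve a constant advantage. Our concern is the exact exponent at a fixed leakage per respondent.

The closest precedents for our inequalities are the reverse data processing inequalities for quantizers of Bhatt et al.~\cite{Bhatt}, Pensia, Jog and Loh \cite{PJL}, and \cite{KPJ}. These limit the number of outputs and compare a divergence with its own value before quantization. For two hypotheses they are tight up to constants and involve an unavoidable logarithmic loss. Ours limit the MI, compare different divergences, and have exact constants.

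We borrow several ideas. Estimating the hypothesis before choosing the experiment goes back to Chernoff \cite{Chernoff}. Verifying a tentative decision, with a costly fallback that is rarely used, is the method of Yamamoto and Itoh \cite{YI}; Lalitha and Javidi \cite{LJ} apply it to tests of almost fixed length. The product structure of transcripts is standard in communication complexity (see \cite{BGMNW}). Lemma~\ref{lem:stable} treats the loss of divergence as a Bregman distortion \cite{Banerjee} and follows the maximum entropy approach to worst-case sources \cite{Sakrison}. The release of information in small steps in Appendix~\ref{app:hoeffding} is in the spirit of stochastic localization \cite{Eldan}, and the step itself is the binary mechanism of \cite{Liao}.

\subsection{Notation}
Distributions are row vectors, and a mechanism $\bW$ is a row stochastic matrix with finitely many columns. The output distribution is $\bp\bW$, and $I(\bp,\bW)$ is the MI between input and output. Relative entropy is denoted by $D(\cdot\|\cdot)$ and the digamma function by $\psi$. For $\bp,\bq$ with full support, put
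\[
L(x)=\log\frac{q(x)}{p(x)},\qquad \Lambda(t)=\log\E_{\bp}e^{tL}.
\]
The Chernoff information and the R\'enyi divergence of order $\alpha\in(0,1)$ are
\[
C(\bp,\bq)=\max_{0\le s\le1}\{-\Lambda(s)\},\qquad
D_\alpha(\bp\|\bq)=-\frac{\Lambda(1-\alpha)}{1-\alpha}.
\]
The distribution proportional to $p^\beta q^{1-\beta}$ is denoted by $\br_\beta$. It satisfies
\begin{equation}\label{eq:tangent}
D(\br_\beta\|\bq)=-\Lambda(1-\beta)-\beta\Lambda'(1-\beta).
\end{equation}

\section{Problem Formulation}
\subsection{General Hypothesis Testing}
Let $\bp_1,\ldots,\bp_m$, $m\ge2$, be distinct distributions with full support on an alphabet $\cX$ of size $M$. Respondent $i$ holds $X_i$. We write $P_{\br}$ for probability when $X_1,\ldots,X_n$ are i.i.d.\ with law $\br$, and $P_k=P_{\bp_k}$. A sequence of decisions $\hat H$ achieves the nonnegative array $(E_{jk})_{j\ne k}$ if
\[
\liminf_{n\to\infty}-\frac1n\log P_k(\hat H=j)\ge E_{jk}\qquad(j\ne k).
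\]
On the raw data, maximum likelihood achieves $E_{jk}=C(\bp_j,\bp_k)$. For any prior with positive entries, the least error probability is $e^{-nC_{\min}+o(n)}$, where $C_{\min}=\min_{j\ne k}C(\bp_j,\bp_k)$ \cite{Leang}. For $m=2$, the optimal pairs of positive exponents form the Hoeffding curve \cite{Hoeffding65,Blahut}
\begin{equation}\label{eq:curve}
(E_{12},E_{21})=\bigl(D(\br_\beta\|\bp_2),D(\br_\beta\|\bp_1)\bigr),\qquad
r_\beta\propto p_1^\beta p_2^{1-\beta},\quad 0<\beta<1.
\end{equation}

\subsection{Privacy Considerations}
A \emph{protocol} has finitely many steps, each of which appends a symbol from a finite set to a public transcript $T$. The symbol is either a public coin or a message from a respondent selected by the transcript so far. A message may depend on that transcript and on the sender's entry and independent private randomness. The decision is a function of $T$. Collecting the factors that belong to each respondent gives
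\begin{equation}\label{eq:product}
\Pr(T=t\mid X^n=x^n)=\prod_{i=1}^n f_{i,t}(x_i),\qquad f_{i,t}\ge0.
\end{equation}
In particular, the entries remain independent given $T$.

Let $\cR$ be a compact set of distributions that contains the hypotheses, and let $\epsilon:\cR\to(0,\infty)$ be continuous. A protocol is \emph{private} if
\begin{equation}\label{eq:privacy}
I_{\br}(X_i;T)\le\epsilon(\br)\qquad\text{for all $i$ and all $\br\in\cR$},
\end{equation}
where the MI is computed under $P_{\br}$. By \eqref{eq:product}, this leakage is unchanged if the observer knows all the other entries.

The \emph{standard model} has $\cR=\{\bp_1,\ldots,\bp_m\}$ and $\epsilon(\bp_k)=\epsilon_k$. A protocol is \emph{memoryless} if every respondent applies the same mechanism $\bW$ once. In that case \eqref{eq:privacy} becomes $I(\bp_k,\bW)\le\epsilon_k$ for all $k$, which is the constraint of \cite{Liao}.

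\subsection{The Privacy-Utility Trade-off}
An array is \emph{privately achievable} if a sequence of private protocols achieves it. We let $E^*$ be the supremum of the numbers $E$ for which the constant array $E_{jk}=E$ is privately achievable. This is the best exponent of the Bayes error under any positive prior. We seek the achievable arrays for each instance, and the worst value of $E^*/C_{\min}$ over all instances.

\section{Characterization of the Trade-off}\label{sec:char}
It is convenient to describe a mechanism by its posteriors. Let $\br$ have support $\mathcal S$. A \emph{splitting} of $\br$ is a probability measure $\tau$ on the distributions on $\mathcal S$ whose mean is $\br$. For a distribution $\nu$ on $\mathcal S$, put
\[
d_k(\nu)=-\log\sum_{x\in\mathcal S}\nu(x)\frac{p_k(x)}{r(x)}.
\]

\begin{lemma}\label{lem:split}
For every splitting $\tau$ of $\br$ there is a mechanism with at most $M+m+1$ outputs such that
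\begin{equation}\label{eq:split}
I(\br,\bW)=\int D(\nu\|\br)\,d\tau,\qquad
D(\br\bW\|\bp_k\bW)=\int d_k\,d\tau\quad\text{for all }k.
\end{equation}
If $\br$ has full support, then every channel, with any output space, satisfies \eqref{eq:split} with $\tau$ the law of its posterior. In that case the attainable vectors \eqref{eq:split} form a compact convex set.
\end{lemma}
\begin{proof}
The vector $(\nu,D(\nu\|\br),d_1(\nu),\ldots,d_m(\nu))$ is continuous in $\nu$ and lies in an affine space of dimension $|\mathcal S|+m$. By Carath\'eodory's theorem, its mean is also attained by at most $|\mathcal S|+m+1$ atoms $\nu_y$ with weights $\tau_y$. Put $W_{xy}=\tau_y\nu_y(x)/r(x)$ for $x\in\mathcal S$, and send any other symbols to one extra output. Then $(\br\bW)_y=\tau_y$, the posterior given $y$ is $\nu_y$, and $(\bp_k\bW)_y=\tau_ye^{-d_k(\nu_y)}$. This proves \eqref{eq:split}. The second statement is Bayes' rule. The last holds because the splittings form a weakly compact convex set.
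\end{proof}

The relevant condition on an array is the following.
\begin{quote}
(P) For every $\br\in\cR$ there are an index $j$ and a mechanism $\bW$ such that $I(\br,\bW)\le\epsilon(\br)$ and $D(\br\bW\|\bp_k\bW)\ge E_{jk}$ for all $k\ne j$.
\end{quote}

\begin{proposition}\label{prop:protocol}
Suppose that (P) holds, and let $0<\delta<1$. For all large $n$ there is a private protocol that either stops with a decision after two rounds or publishes $X^n$ in a third round, and that satisfies
\[
P_k(\text{stop after two rounds and decide }j)\le e^{-n[(1-\delta)E_{jk}-\delta]}\qquad(j\ne k).
\]
The probability of the third round is exponentially small in $n$, uniformly over $\br\in\cR$.
\end{proposition}

The first round estimates the distribution with little leakage. The second checks the estimate, using a mechanism designed for it. The details are in Appendix~\ref{app:protocol}. The next theorem, proved in Appendix~\ref{app:region}, shows that further rounds do not help.

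\begin{theorem}\label{thm:region}
An array is privately achievable if and only if it is achievable on the raw data and satisfies (P). Three rounds suffice.
\end{theorem}

If all exponents are positive and $\br=\bp_l$, then (P) forces $j=l$. This gives the following formula.

\begin{corollary}\label{cor:bayes}
In the standard model,
\begin{equation}\label{eq:bayes}
E^*=\min\Bigl\{C_{\min},\ \min_j\ \max_{\bW:\,I(\bp_j,\bW)\le\epsilon_j}\ \min_{k\ne j}D(\bp_j\bW\|\bp_k\bW)\Bigr\}.
\end{equation}
\end{corollary}

\begin{remark}\label{rem:limits}
The choice of $\cR$ matters. Let $m=2$, and suppose that $\cR$ also contains the point $\br_\beta$ at which the two exponents in \eqref{eq:curve} are equal. To retain $C_{\min}$, condition (P) then requires equality in the data processing inequality at $\br_\beta$. The output must determine the likelihood ratio, so $\epsilon(\br_\beta)$ must be at least the entropy of that ratio under $\br_\beta$. The universal thresholds below concern the standard model, which we use from now on.
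\end{remark}

The hardest instances will be nearby hypotheses with almost Gaussian scores. They are constructed in Appendix~\ref{app:hard}.

\begin{proposition}\label{prop:hard}
Let $m\ge2$, $\epsilon,\eta>0$ and $\alpha=1-e^{-2\epsilon/(m-1)}$. There are instances on a fixed alphabet, indexed by $\delta\downarrow0$, with the following properties.
\begin{enumerate}
\item For each pair $(\bp_1,\bp_k)$ with $k\ne1$, both $\Lambda(t)+t(1-t)\delta^2/2$ and its derivative are $O(\delta^3)$ on $[0,1]$. Moreover, $C_{\min}=\delta^2/8+O(\delta^3)$.
\item If $I(\bp_1,\bW)\le\epsilon$, then some $k\ne1$ satisfies
\[
\max\bigl\{D(\bp_1\bW\|\bp_k\bW),\ 4C(\bp_1\bW,\bp_k\bW)\bigr\}
\le(\sqrt\alpha+\eta)^2\frac{\delta^2}{2}+O(\delta^3),
\]
with an error term that is uniform in $\bW$.
\end{enumerate}
\end{proposition}

\section{Binary Hypothesis Testing}
\subsection{Binary Hypothesis Testing (Relative Entropy Setting)}\label{sec:re}
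For two hypotheses, Theorem~\ref{thm:region} reduces the PUT to the function
\[
U(\epsilon;\bp,\bq)=\max\{D(\bp\bW\|\bq\bW):I(\bp,\bW)\le\epsilon\}.
\]
We must compare this relative entropy of the output with the error exponents of the input.

\begin{theorem}\label{thm:ineq}
Let $\bp\ne\bq$ have full support on a finite set. Let $\epsilon>0$ and $\alpha=1-e^{-2\epsilon}$. Then
\begin{align}
U(\epsilon;\bp,\bq)&\ge4\alpha\,C(\bp,\bq)\qquad\text{if }\alpha\le1/4,\label{eq:C}\\
U(\epsilon;\bp,\bq)&\ge D_\alpha(\bp\|\bq),\label{eq:R}\\
U(\epsilon;\bp,\bq)&\ge D(\br_{\sqrt\alpha}\|\bq).\label{eq:H}
\end{align}
For each inequality and each admissible $\epsilon$, the ratio of the left side to the right side has infimum $1$ over all finite sets and all pairs $\bp,\bq$.
\end{theorem}

We use two lemmas. Let $\varphi(u)=e^u-1-u$. For $b>0$, $0<s<1$, $0\le\gamma\le1/s$ and $h\in\R$, define
\[
G(b)=\int_\R e^{-b\varphi(u)}du=\Gamma(b)e^bb^{-b},\qquad
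V_{\gamma,h}(u)=(1-\gamma s)\varphi(u)+\gamma\varphi(su+h).
\]
The first lemma reduces the design of a mechanism on any alphabet to an estimate of a one-dimensional integral.

\begin{lemma}\label{lem:stable}
Let $0<s<1$, $0<\gamma\le1/s$ and $h=-\Lambda(s)$. If $\int_\R e^{-bV_{\gamma,h}}\le e^\epsilon G(b)$ for every $b>0$, then $U(\epsilon;\bp,\bq)\ge\gamma h$.
\end{lemma}

The mechanisms in its proof release a positive stable random variable whose law has been exponentially tilted by the respondent's likelihood ratio. The second lemma is the required estimate.

\begin{lemma}\label{lem:integral}
For $b>0$, $0<s<1$, $0\le\gamma\le1$ and $h\in\R$,
\[
\int_\R e^{-bV_{\gamma,h}(u)}du\le\frac{G(b)}{\sqrt{1-\gamma/4}}.
\]
\end{lemma}

The lemmas are proved in Appendices~\ref{app:stable} and~\ref{app:integral}.

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
For \eqref{eq:C}, choose $s\in(0,1)$ with $-\Lambda(s)=C(\bp,\bq)$, and apply both lemmas with $\gamma=4\alpha$.

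For \eqref{eq:R}, take $s=1-\alpha$ and $\gamma=1/s$. The function $\sqrt b\,G(b)$ is decreasing, since its logarithmic derivative is $\psi(b)-\log b+1/(2b)<0$. Hence
\[
\int_\R e^{-bV_{\gamma,h}}=\frac{G(b/s)}{s}\le\frac{G(b)}{\sqrt s}=e^\epsilon G(b),
\]
and Lemma~\ref{lem:stable} gives $U\ge-\Lambda(s)/s=D_\alpha(\bp\|\bq)$.

Inequality \eqref{eq:H} is proved in Appendix~\ref{app:hoeffding}, using \eqref{eq:R}.

For sharpness, take the instances of Proposition~\ref{prop:hard} with $m=2$. By its first part and \eqref{eq:tangent}, all three right sides equal $\alpha\delta^2/2+O(\delta^3)$. Apply its second part, and let $\delta\to0$ and then $\eta\to0$.
\end{proof}

\subsection{Binary Hypothesis Testing (R\'enyi Divergence Setting)}\label{sec:renyi}
We now let the two errors decay at different exponential rates. This regime can be described by the curve \eqref{eq:curve} or, as in \cite{Liao}, by a R\'enyi divergence. Write
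\[
U_1=U(\epsilon_1;\bp_1,\bp_2),\qquad U_2=U(\epsilon_2;\bp_2,\bp_1),\qquad\alpha_j=1-e^{-2\epsilon_j},
\]
and let $P_j^T$ be the law of the transcript under $P_j$.

\begin{theorem}\label{thm:renyi}
Consider the standard model with $m=2$.
\begin{enumerate}
\item The point \eqref{eq:curve} with parameter $\beta\in(0,1)$ is privately achievable for every pair of hypotheses if and only if
$1-\sqrt{\alpha_2}\le\beta\le\sqrt{\alpha_1}$.
\item For $0<\lambda<1$, with the supremum taken over private protocols,
\begin{equation}\label{eq:renyi}
\lim_{n\to\infty}\frac1n\sup D_\lambda(P_1^T\|P_2^T)
=\min\Bigl\{D_\lambda(\bp_1\|\bp_2),\ U_1,\ \frac{\lambda}{1-\lambda}U_2\Bigr\}.
\end{equation}
This equals $D_\lambda(\bp_1\|\bp_2)$ for every pair of hypotheses if and only if $1-\alpha_2\le\lambda\le\alpha_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:region}, the point \eqref{eq:curve} is privately achievable exactly when $U_1\ge D(\br_\beta\|\bp_2)$ and $U_2\ge D(\br_\beta\|\bp_1)$. The first condition holds for all pairs if $\alpha_1\ge\beta^2$, by \eqref{eq:H} and monotonicity in the budget. If $\alpha_1<\beta^2$, it fails for an instance of Proposition~\ref{prop:hard}, in which $D(\br_\beta\|\bp_2)=\beta^2\delta^2/2+O(\delta^3)$. Exchanging the hypotheses replaces $\beta$ by $1-\beta$ and settles the second condition.

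R\'enyi divergence obeys data processing and satisfies \cite{vEH}
\[
D_\lambda(P\|Q)\le D(P\|Q),\qquad
D_\lambda(P\|Q)=\frac{\lambda}{1-\lambda}D_{1-\lambda}(Q\|P).
\]
Together with \eqref{eq:klbound} in Appendix~\ref{app:region}, these facts give the upper bound in \eqref{eq:renyi}. For the lower bound, apply Proposition~\ref{prop:protocol} with $(E_{12},E_{21})=(U_1,U_2)$. Let $S_j$ be the event that the protocol stops after two rounds and decides $j$. Every transcript outside $S_1\cup S_2$ contains $X^n$. Applying H\"older's inequality on $S_1$ and $S_2$ therefore gives
\[
\sum_tP_1^T(t)^\lambda P_2^T(t)^{1-\lambda}
\le P_2(S_1)^{1-\lambda}+P_1(S_2)^\lambda+e^{-n(1-\lambda)D_\lambda(\bp_1\|\bp_2)}.
\]
Letting $n\to\infty$ and then $\delta\to0$ proves \eqref{eq:renyi}. The minimum equals its first term exactly when $U_1\ge D_\lambda(\bp_1\|\bp_2)$ and $U_2\ge D_{1-\lambda}(\bp_2\|\bp_1)$. The last assertion now follows from \eqref{eq:R} and Proposition~\ref{prop:hard}, as in the first part.
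\end{proof}

\section{$m$-ary Hypothesis Testing}\label{sec:mary}
We can now determine the worst-case trade-off for any number of hypotheses and at every leakage level.

\begin{theorem}\label{thm:main}
Consider the standard model with $m\ge2$ and $\epsilon_1=\cdots=\epsilon_m=\epsilon>0$. Put
\[
\alpha=1-e^{-2\epsilon/(m-1)},\qquad\kappa=\min\{1,4\alpha\},\qquad
\epsilon_m^*=\frac{m-1}{2}\log\frac43.
\]
\begin{enumerate}
\item For every instance, the array $E_{jk}=\kappa\,C(\bp_j,\bp_k)$ is privately achievable in three rounds.
\item The infimum of $E^*/C_{\min}$ over all instances is $\kappa$. In particular, $E^*=C_{\min}$ for every instance if and only if $\epsilon\ge\epsilon_m^*$.
\item Let $\epsilon>\epsilon_m^*$, and fix an instance and a prior with positive entries. There are private three-round protocols whose error probability is $1+o(1)$ times the least error probability on the raw data. Their third round has exponentially small probability under every hypothesis.
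\item If only memoryless protocols are allowed, the infimum in part 2 is at most $\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $j$. For each $k\ne j$, inequality \eqref{eq:C} provides a mechanism $\bW_{jk}$ with
\[
I(\bp_j,\bW_{jk})\le\frac{\min\{\epsilon,\epsilon_m^*\}}{m-1},\qquad
D(\bp_j\bW_{jk}\|\bp_k\bW_{jk})\ge\kappa\,C(\bp_j,\bp_k).
\]
Let $\bW_j$ apply these $m-1$ mechanisms independently to the same entry and release all the outputs. The outputs are independent given the entry, so $I(\bp_j,\bW_j)\le\min\{\epsilon,\epsilon_m^*\}$. By data processing, $\bW_j$ satisfies all $m-1$ lower bounds. Thus (P) holds. Maximum likelihood achieves the array on the raw data, so Theorem~\ref{thm:region} gives part 1.

Part 1 shows that the infimum is at least $\kappa$, and it is at most $1$. For the instances of Proposition~\ref{prop:hard}, the term $j=1$ in \eqref{eq:bayes} gives
\[
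E^*/C_{\min}\le4(\sqrt\alpha+\eta)^2+O(\delta).
\]
This proves part 2. A memoryless protocol has Bayes exponent $\min_{j\ne k}C(\bp_j\bW,\bp_k\bW)$. On the same instances, its ratio to $C_{\min}$ is at most $(\sqrt\alpha+\eta)^2+O(\delta)$, which proves part 4.

For part 3, convexity of $\Lambda$ gives $-\Lambda(s)\le sD(\bp\|\bq)$. The maximizing $s$ is less than one, so $C(\bp_j,\bp_k)<D(\bp_j\|\bp_k)$. Modify $\bW_j$ so that, with a small probability independent of the entry, it releases a flagged copy of the entry. Its leakage remains below $\epsilon$, and all its relative entropies now exceed $C_{\min}$. Hence (P) holds for a constant array $E>C_{\min}$. Apply Proposition~\ref{prop:protocol} with $\delta$ so small that $E'=(1-\delta)E-\delta>C_{\min}$, and use the Bayes test after the third round. The error probability exceeds that of the Bayes test by at most $me^{-nE'}$, which is negligible compared with $e^{-nC_{\min}+o(n)}$.
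\end{proof}

\section{Numerical Results}
Table~\ref{tab} evaluates the formulas of Theorem~\ref{thm:main}. Up to the threshold, and in particular in the high privacy regime, interaction multiplies the guaranteed fraction by at least four.

\begin{table}[ht]
\centering
\caption{Guaranteed fraction of the non-private Bayes exponent}\label{tab}
\begin{tabular}{|l|c|c|c|c|c|c|c|}
\hline
$\epsilon/(m-1)$ in bits & 0.01 & 0.05 & 0.10 & 0.15 & $\frac12\log_2\frac43\approx0.2075$ & 0.5 & 1\\ \hline
Interactive (exact) & 0.055 & 0.268 & 0.518 & 0.751 & 1 & 1 & 1\\ \hline
Memoryless (upper bound) & 0.014 & 0.067 & 0.129 & 0.188 & 0.25 & 0.5 & 0.75\\ \hline
\end{tabular}
\end{table}

A particular instance may need less than the universal threshold. Take $\bp_1=(0.95,0.05)$ and $\bp_2=(0.05,0.95)$, one of the pairs in \cite{Liao}. In bits, $C\approx1.198$, both relative entropies are about $3.823$, and both entropies are about $0.2864$. The mechanism that releases the entry with probability $0.314$ and otherwise erases it shows, by \eqref{eq:bayes}, that $E^*=C$ at a leakage of $0.09$ bit. A memoryless protocol needs the full entropy. Indeed, by the equality condition in H\"older's inequality, it preserves $C$ only if its output determines the likelihood ratio.

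\section{Concluding Remarks}
Under MI constraints imposed at the hypotheses, the worst-case cost of privacy for interactive testing is given by \eqref{eq:main}. Nearly Gaussian instances are the hardest at every budget, and the cost vanishes at $\frac12\log_2\frac43$ bit per alternative hypothesis. The same result shows a weakness of the privacy criterion, since it permits complete disclosure on rare events. Theorem~\ref{thm:region} gives the exact price of requiring privacy for a larger set of data distributions.

Our protocol analysis is asymptotic for each fixed instance. Bounds at finite $n$ that are uniform in the alphabet remain to be found, as does the exact trade-off for two rounds.

\appendices

\section{Proof of Proposition \ref{prop:protocol}}\label{app:protocol}
\begin{proof}
Put $\eta=\frac\delta3\min_{\br\in\cR}\epsilon(\br)>0$. For $\br_0\in\cR$, take $j$ and a mechanism from (P), erase its output with probability $\delta$, and delete any zero columns. The resulting $\bW$ satisfies
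\[
I(\br_0,\bW)\le\epsilon(\br_0)-3\eta,\qquad
D(\br_0\bW\|\bp_k\bW)\ge(1-\delta)E_{jk}\quad(k\ne j),
\]
and every $\bp_k\bW$ has full support. Choose an output distribution $Q$ with full support, so close to $\br_0\bW$ that $g(x)=D(\bW_x\|Q)$ satisfies $\E_{\br_0}g<\epsilon(\br_0)-2\eta$. Here $\bW_x$ is the row indexed by $x$. Choose a ball $\mathcal B$ about $\br_0\bW$ on which
\[
D(\cdot\|\bp_k\bW)>(1-\delta)E_{jk}-\delta/2\qquad(k\ne j).
\]
Let $\mathcal O$ consist of those $\br\in\cR$ for which $\E_{\br}g<\epsilon(\br)-2\eta$ and $\br\bW$ lies in the concentric open ball of half the radius. This set is open in $\cR$ and contains $\br_0$.

By compactness, finitely many such sets $\mathcal O_a$ cover $\cR$. Denote their data by $j_a,\bW_a,Q_a,g_a,\mathcal B_a$. By the Lebesgue number lemma, there is $\lambda>0$ such that every subset of $\cR$ of diameter at most $2\lambda$ lies in some $\mathcal O_a$. The protocol is as follows.
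\begin{enumerate}
\item Each respondent reports the true entry with probability $\min\{1,\eta/\log M\}$, and a uniform symbol otherwise. Inverting this channel on the empirical distribution of the reports gives an unbiased estimate $\hat\br$. An index $A$ is chosen, as a function of $\hat\br$, so that $\mathcal O_A$ contains all points of $\cR$ within distance $\lambda$ of $\hat\br$.
\item Each respondent applies $\bW_A$ with fresh randomness. If the empirical distribution of the outputs lies in $\mathcal B_A$, the protocol stops and decides $j_A$.
\item Otherwise, all entries are published.
\end{enumerate}

For the analysis, generate the outputs of every $\bW_a$ in advance. Stopping with decision $j$ requires that, for some $a$ with $j_a=j$, the empirical distribution of the outputs of $\bW_a$ lies in $\mathcal B_a$. By the method of types \cite[Ch.~11]{Cover}, this has $P_k$-probability at most a polynomial in $n$ times $e^{-n[(1-\delta)E_{jk}-\delta/2]}$. The error bound follows.

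Now let $\br\in\cR$. Hoeffding's inequality \cite{Hoeffding63} shows that $\|\hat\br-\br\|\le\lambda$, and hence $\br\in\mathcal O_A$, except with exponentially small probability. It also shows that, for every $a$ with $\br\in\mathcal O_a$, the empirical output distribution of $\bW_a$ lies in $\mathcal B_a$ except with exponentially small probability. Both estimates are uniform in $\br$, which proves the claim about the third round.

By symmetry and \eqref{eq:product}, $I_{\br}(X_i;T)=\frac1nI_{\br}(X^n;T)$. We bound this by the chain rule. The first round is a degraded erasure channel and contributes at most $\eta$. For the second, we use $Q_A^{\otimes n}$ as the reference output distribution. Thus
\[
I_{\br}(X_i;T)\le\eta+\E_{\br}\Bigl[\frac1n\sum_{l=1}^ng_A(X_l)\Bigr]+P_{\br}(\text{third round})\log M.
\]
The functions $g_a$ are bounded and finite in number, so $\E\max_a|\frac1n\sum_lg_a(X_l)-\E_{\br}g_a|=O(n^{-1/2})$. Since $\br\in\mathcal O_A$ with probability $1-o(1)$, the right side is at most $\epsilon(\br)-\eta+o(1)$, uniformly on $\cR$. The protocol is therefore private for large $n$.
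\end{proof}

\section{Proof of Theorem \ref{thm:region}}\label{app:region}
\begin{proof}
For sufficiency, use Proposition~\ref{prop:protocol}, and after the third round apply a test that achieves the array on the raw data. Each error probability is at most the sum of the two corresponding bounds. Let $\delta\to0$ sufficiently slowly with $n$.

For necessity, a test on the raw data can simulate any protocol, so only (P) needs proof. Fix $\br\in\cR$. Under $P_{\br}$, the posterior of $X_i$ given $T=t$ is $\nu_{i,t}\propto rf_{i,t}$. In \eqref{eq:product}, discarding the symbols outside the support of $\br$ gives
\begin{equation}\label{eq:ratio}
\frac{P_k(T=t)}{P_{\br}(T=t)}
=\prod_i\frac{\E_{\bp_k}f_{i,t}}{\E_{\br}f_{i,t}}
\ge\exp\Bigl(-\sum_id_k(\nu_{i,t})\Bigr).
\end{equation}
Let $J$ be an independent uniform index in $\{1,\ldots,n\}$. Put $a_{n,j}=P_{\br}(\hat H=j)$, and let $\tau_{n,j}$ be the law of $\nu_{J,T}$ given $\hat H=j$, chosen arbitrarily if $a_{n,j}=0$. Jensen's inequality and the privacy constraint give, respectively,
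\begin{equation}\label{eq:two}
P_k(\hat H=j)\ge a_{n,j}\exp\Bigl(-n\int d_k\,d\tau_{n,j}\Bigr),\qquad
\sum_ja_{n,j}\int D(\nu\|\br)\,d\tau_{n,j}\le\epsilon(\br).
\end{equation}
Pass to a subsequence along which $a_{n,j}\to a_j$ and $\tau_{n,j}\to\tau_j$ weakly for every $j$. By the second inequality, some $j$ with $a_j>0$ satisfies $\int D(\nu\|\br)\,d\tau_j\le\epsilon(\br)$. By the first, $\int d_k\,d\tau_j\ge E_{jk}$ for all $k\ne j$.

The mean of $\tau_{n,j}$ is the expected empirical distribution of $X^n$ given $\hat H=j$. Since $a_j>0$, the law of large numbers shows that it tends to $\br$. Hence $\tau_j$ is a splitting of $\br$, and Lemma~\ref{lem:split} gives (P).
\end{proof}

For $\br=\bp_j$, the unconditional law of $\nu_{J,T}$ is a splitting with $\int D(\nu\|\bp_j)\,d\tau\le\epsilon(\bp_j)$. Taking logarithms and expectations in \eqref{eq:ratio} therefore shows that every private protocol satisfies
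\begin{equation}\label{eq:klbound}
D(P_j^T\|P_k^T)\le n\,U(\epsilon(\bp_j);\bp_j,\bp_k).
\end{equation}

\section{Proof of Proposition \ref{prop:hard}}\label{app:hard}
\begin{proof}
Let $N_2,\ldots,N_m$ be independent standard normal variables. Choose a function $f$ with finitely many values such that $\xi_k=f(N_k)$ has mean zero, variance one and $\E(\xi_k-N_k)^2\le\eta^2$. Let $\bp_1$ be the law of $X=(\xi_2,\ldots,\xi_m)$ on its support, and put $p_k(x)=p_1(x)(1+\delta x_k)$.

If a likelihood ratio has the form $1+\delta\zeta$, with $\E\zeta=0$ and $|\zeta|\le\max|f|$, Taylor expansion gives
\begin{equation}\label{eq:taylor}
\log\E(1+\delta\zeta)^t=-\tfrac12t(1-t)\delta^2\,\E\zeta^2+O(\delta^3).
\end{equation}
The error and its derivative in $t$ are $O(\delta^3)$ uniformly in $\zeta$ and in $t\in[0,1]$. In particular, the relative entropy and four times the Chernoff information both equal $\frac12\delta^2\E\zeta^2+O(\delta^3)$. Taking $\zeta=\xi_k$ gives the expansion in part 1. For distinct $k,l\ge2$, projection onto coordinate $k$ shows that $C(\bp_l,\bp_k)\ge C(\bp_1,\bp_k)$. This gives the value of $C_{\min}$.

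Let $Y$ be the output of $\bW$ under $\bp_1$. Independence of the $N_k$ gives
\[
\sum_{k=2}^mI(N_k;Y)\le I(N_2,\ldots,N_m;Y)=I(X;Y)\le\epsilon.
\]
Choose $k$ with $I(N_k;Y)\le\epsilon/(m-1)$. The Gaussian rate-distortion bound \cite[Ch.~10]{Cover} gives $\E(N_k-\E[N_k|Y])^2\ge1-\alpha$, so $\E(\E[N_k|Y])^2\le\alpha$. By the triangle inequality, $\zeta=\E[\xi_k|Y]$ satisfies $\E\zeta^2\le(\sqrt\alpha+\eta)^2$. The likelihood ratio of the output is $1+\delta\zeta$, and \eqref{eq:taylor} proves part 2.
\end{proof}

\section{Proof of Lemma \ref{lem:stable}}\label{app:stable}
\begin{proof}
Fix $b>0$, and write $V=V_{\gamma,h}$ and $z=e^u$. Up to a positive constant, $e^{-bV(u)}$ equals
\[
z^b\exp\bigl(-b(1-\gamma s)z-b\gamma e^hz^s\bigr).
\]
There is a positive random variable $S$ with $\E e^{-zS}=e^{-z^s}$ for all $z\ge0$ \cite[Sec.~XIII.6]{Feller}. The displayed function is therefore $\E[z^be^{-\lambda z}]$, where $\lambda=b(1-\gamma s)+(b\gamma e^h)^{1/s}S$. When $\lambda=be^{-y}$, the function $z^be^{-\lambda z}$ is a positive multiple of $e^{-b\varphi(u-y)}$. Consequently there is a positive measure $\rho$ on $\R$ such that
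\begin{equation}\label{eq:mixture}
e^{-bV(u)}=\int e^{-b\varphi(u-y)}\rho(dy)\qquad(u\in\R).
\end{equation}
This representation holds for every real $h$. Integrating it over $u$ and using the hypothesis gives $\rho(\R)=\int e^{-bV}/G(b)\le e^\epsilon$.

By \eqref{eq:mixture}, the formula
\[
W(dy|x)=\exp\bigl(bV(L(x))-b\varphi(L(x)-y)\bigr)\rho(dy)
\]
defines a channel. Let $X\sim\bp$, let $Y$ be the output, and write $L=L(X)$. Using $\rho/\rho(\R)$ as a reference output distribution, we obtain
\[
I(X;Y)\le\epsilon+b\,\E V(L)-b\,\E\varphi(L-Y).
\]
All terms are finite, because $\rho$ is finite and $\varphi e^{-b\varphi}$ is bounded. Since $\E e^L=\E e^{sL+h}=1$, we have $\E V(L)=D(\bp\|\bq)-\gamma h$. The inequality $ze^{-y}-1+y\ge\log z$, applied with $z=\E[e^L|Y=y]$, gives
\[
\E\varphi(L-Y)\ge\E\log\E[e^L|Y]-\E L=D(\bp\|\bq)-D(\bp W\|\bq W).
\]
By Lemma~\ref{lem:split}, for every $b>0$ some attainable pair $(I,D)$ of leakage and output relative entropy therefore satisfies
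\begin{equation}\label{eq:lagrange}
I-\epsilon\le b\,(D-\gamma h).
\end{equation}

Suppose that the compact convex set of attainable pairs missed the closed quadrant $\{I\le\epsilon,\ D\ge\gamma h\}$. Strict separation would give $c_1,c_2\ge0$ with $c_1(I-\epsilon)>c_2(D-\gamma h)$ for all attainable pairs. By compactness, both coefficients could be made positive. This contradicts \eqref{eq:lagrange} for $b=c_2/c_1$.
\end{proof}

\section{Proof of Lemma \ref{lem:integral}}\label{app:integral}
We first record two elementary bounds. For $y\ne0$, put $\theta=(e^{sy}-1)/(e^y-1)\in(0,1)$. Hoeffding's lemma \cite{Hoeffding63} gives $e^{sy}=1-\theta+\theta e^y\le e^{\theta y+y^2/8}$, so $(s-\theta)y\le y^2/8$. Multiplying by $(e^y-1)/y$ yields
\begin{equation}\label{eq:eighth}
se^y+1-s-e^{sy}\le\tfrac18\,y(e^y-1).
\end{equation}
Let $g(t)=\Gamma(b+t)/(b^t\Gamma(b))$. Malmst\'en's integral for $\log\Gamma$ \cite[Sec.~12.31]{WW}, together with the bound $\theta-s\le x/8$ at $y=-x<0$, gives
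\begin{equation}\label{eq:gamma}
-\log g(s)=\int_0^\infty\Bigl(\frac{1-e^{-sx}}{1-e^{-x}}-s\Bigr)\frac{e^{-bx}}{x}\,dx\le\frac1{8b}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:integral}]
\emph{Step 1: Reduction to a bound on the maximizing shift.}
Fix $b$ and $s$, and put
\[
F(\gamma,h)=\log\int e^{-bV_{\gamma,h}},\qquad\Phi(\gamma)=\sup_hF(\gamma,h).
\]
Each $F(\cdot,h)$ is convex and continuous on $[0,1]$, and $F(\gamma,h)\le\log G(b(1-\gamma s))$. So $\Phi$ is finite, convex and lower semicontinuous on $[0,1]$, and hence continuous. Also $\Phi(0)=\log G(b)$.

Fix $0<\gamma<1$. By dominated convergence the integral tends to zero as $|h|\to\infty$, so the supremum is attained at some $h$. Let $u$ be a random variable with density proportional to $e^{-bV_{\gamma,h}}$, and write
\[
\pi=\gamma s,\qquad a=\gamma s(1-s)\le\gamma/4.
\]
Stationarity in $h$ gives $\E e^{su+h}=1$. Integration by parts gives
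\begin{equation}\label{eq:parts}
(b+t)\,\E e^{tu}=b(1-\pi)\,\E e^{(t+1)u}+b\pi e^h\,\E e^{(t+s)u}\qquad(t>-b).
\end{equation}
At $t=0$ this shows that $\E e^u=1$. It follows that
\[
\partial_\gamma F(\gamma,h)=b\,\E[s\varphi(u)-\varphi(su+h)]=bh,
\]
and this number is a subgradient of $\Phi$ at $\gamma$. We will prove
\begin{equation}\label{eq:goal}
bh\le\frac1{8(1-a)}.
\end{equation}
Then $\Phi'(\gamma)\le1/(8-2\gamma)$ almost everywhere, and integration gives $\Phi(\gamma)\le\log G(b)-\frac12\log(1-\gamma/4)$, as required.

\emph{Step 2: Removing a gamma factor.}
By \eqref{eq:mixture}, $u$ has the law of $u_0+y$, where $u_0$ and $y$ are independent and $u_0$ has density $e^{-b\varphi}/G(b)$. We have $\E e^{tu_0}=g(t)$. Put
\[
\mu(t)=\E e^{ty}=\frac{\E e^{tu}}{g(t)}\quad(t>-b),\qquad c=-\log\mu(s),\qquad d=1-\mu(s)=1-e^{-c}.
\]
Then $\mu(0)=\mu(1)=1$, $c\ge0$ and $h=c-\log g(s)$. In view of \eqref{eq:gamma}, inequality \eqref{eq:goal} follows from $c\le a/(8b(1-a))$, which is equivalent to
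\begin{equation}\label{eq:goal2}
\frac c{1+c}\le\frac a{8b(1-a)+a}.
\end{equation}

Dividing \eqref{eq:parts} by $(b+t)g(t)=bg(t+1)$ gives
\begin{equation}\label{eq:recur}
\mu(t)=(1-\pi)\mu(t+1)+\pi e^c\omega(t)\mu(t+s),\qquad
\omega(t)=\frac{g(t+s)}{g(s)g(t+1)}.
\end{equation}
Here $\omega(0)=1$ and $\omega(1)=(b+s)/(b+1)$. Moreover,
\[
-\omega'(0)=\psi(b+1)-\psi(b+s)=\sum_{l\ge0}\frac{1-s}{(b+l+s)(b+l+1)}\le\frac{1-s}{b+s/2}.
\]
The last step uses $(x+s)(x+1)\ge(x+s/2)(x+1+s/2)$ and a telescoping sum. Put $J=\mu'(1)-\mu'(0)$. Differentiating \eqref{eq:recur} at zero gives
\begin{equation}\label{eq:deriv}
(1-\pi)J+\pi\bigl[e^c\mu'(s)-\mu'(0)\bigr]\le\frac a{b+s/2}.
\end{equation}
The bracket is nonnegative because $\log\mu$ is convex. Hence $J\le2\gamma(1-s)/(1-\gamma s)\le2$. Taking expectations in \eqref{eq:eighth} gives $J\ge8d$. Thus $d\le1/4$ and $c<1/2$.

\emph{Step 3: The case $\mu'(s)-\mu'(0)\ge8sd$.}
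Convexity of $\log\mu$ gives
\[
e^c\mu'(s)-\mu'(s)=d\,(\log\mu)'(s)\ge-dc/s.
\]
The left side of \eqref{eq:deriv} is therefore at least
\[
8d(1-a)-\gamma dc\ge8(1-a)\,d\,(1-c/6),
\]
since $8(1-a)\ge6$. For $0\le c\le1/2$ we have
\[
d(1-c/6)\ge c(1-c/2)(1-c/6)\ge c(1-2c/3)\ge\frac c{1+c}.
\]
Consequently $c/(1+c)\le a/[8b(1-a)+4s(1-a)]$. As $4s(1-a)\ge3s\ge a$, this proves \eqref{eq:goal2}.

\emph{Step 4: The case $\mu'(s)-\mu'(0)<8sd$.}
Put $\ell(t)=\int_0^1\mu'(tx)\,dx$, so that $\mu(t)=1+t\ell(t)$. The derivative $\ell'$ is convex because the fourth derivative of $\mu$ is nonnegative. Since
\[
\mu'(s)-\mu'(0)=\int_0^s\bigl(\ell'(t)+\ell'(s)\bigr)dt,
\]
we have $\ell'<4d$ at some point of $[0,s]$. On the other hand, $\ell(s)=-d/s$ and $\ell(1)=0$, so the average of $\ell'$ over $[s,1]$ is $d/(s(1-s))\ge4d$. If $\ell'<4d$ also held at a point of $[1,\infty)$, convexity would contradict this average. Thus $\ell'\ge4d$ on $[1,\infty)$, and
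\[
\mu(t)\ge1+4dt(t-1)\qquad(t\ge1).
\]
In particular, $\mu(2)\ge1+8d$ and
\[
e^c\mu(1+s)=1+e^c\bigl(\mu(1+s)-\mu(s)\bigr)\ge1+4ds(1+s)+d\ge1+8ds.
\]
Substituting both bounds into \eqref{eq:recur} at $t=1$ gives
\[
1\ge(1-\pi)(1+8d)+\pi\,\frac{b+s}{b+1}\,(1+8ds),
\]
or equivalently $8d\,[b(1-a)+1-a(1+s)]\le a$. Since $a(1+s)\le1/2$ and $d\ge c/(1+c)$, we again obtain \eqref{eq:goal2}.
\end{proof}

\section{Proof of Inequality \eqref{eq:H}}\label{app:hoeffding}
We will show that a largest violation of \eqref{eq:H} cannot exist. Inequality \eqref{eq:R} forces such a violation to satisfy the hypothesis of the next lemma, and the lemma shows that one small release of information then leads to a larger violation.

\begin{lemma}\label{lem:skew}
Let $\xi$ be bounded, with mean zero and variance $v>0$, and put $d=\log\E e^{-\xi}$. If $\log\E e^{\beta\xi}\ge\beta^2d$ for some $\beta\in(0,1)$, then $e^d\,\E[\xi e^\xi]\ge v$.
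\end{lemma}
\begin{proof}
The function $N(t)=\E[\xi^2e^{t\xi}]/v$ is convex, $N(0)=1$, and $\E[\xi e^{t\xi}]=v\int_0^tN$. With $a=-N'(0)$, Jensen's inequality gives $N(t)\ge e^{-at}$ and hence $\int_0^1N\ge e^{-a/2}$. Since $d>0$, we may assume that $\int_0^1N<1$. Then $a>0$, and it suffices to prove $d\ge a/2$.

The convex function $t\mapsto\int_0^1N(tx)\,dx$ is at most one at $t=0$ and $t=1$, and so on all of $[0,1]$. Thus $\E[\xi e^{t\xi}]\le vt$ on $[0,1]$, which gives $\E e^{\beta\xi}\le1+v\beta^2/2$. The hypothesis now implies $v\ge2d$. By Taylor's formula,
\[
\frac{e^d-1}{d}=\frac vd\int_0^1(1-x)N(-x)\,dx
\ge2\int_0^1(1-x)e^{ax}dx
=\sum_{l\ge0}\frac{2a^l}{(l+2)!}\ge\sum_{l\ge0}\frac{(a/2)^l}{(l+1)!}.
\]
The left side is $\sum_{l\ge0}d^l/(l+1)!$, so $d\ge a/2$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:H}]
Keep $L=\log(q/p)$ fixed. For any distribution $\nu$ on the alphabet and $0\le\beta<1$, put
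\begin{align*}
\Lambda_\nu(t)&=\log\E_\nu e^{tL},\qquad \epsilon_\beta=-\tfrac12\log(1-\beta^2),\\
K(\nu,\beta)&=\Lambda_\nu(1-\beta)+\beta\Lambda_\nu'(1-\beta),\\
\Psi(\nu,\beta)&=\min\bigl\{\E\log\E[e^{L(X)}|Y]:\ X\sim\nu,\ I(X;Y)\le\epsilon_\beta\bigr\}.
\end{align*}
Since $\Psi(\bp,\beta)=-U(\epsilon_\beta;\bp,\bq)$, by \eqref{eq:tangent} it suffices to show that $\Psi\le K$. Equality holds if $\beta=0$ or if $L$ is constant on the support of $\nu$. Otherwise, applying \eqref{eq:R} to $\nu$ and $\nu e^{L-\Lambda_\nu(1)}$ on that support gives
\begin{equation}\label{eq:psiR}
\Psi(\nu,\beta)\le\frac{\Lambda_\nu(1-\beta^2)}{1-\beta^2}.
\end{equation}

The function $K$ is continuous, and $\Psi$ is upper semicontinuous. Indeed, for a fixed mechanism both the objective and the leakage are continuous in $\nu$. An optimal mechanism at a point with $\beta>0$ therefore becomes feasible at nearby points after erasure with a vanishing probability. At $\beta=0$ we use the constant mechanism.

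Suppose that $\Psi>K$ at some point with parameter $\beta_0$. Let $(\nu,\beta)$ maximize $\Psi-K$ over all distributions and all $\beta\in[0,\beta_0]$. The maximum is positive, so $\beta>0$ and $L$ is not constant on the support of $\nu$. Put
\[
s=1-\beta,\qquad w=e^{sL-\Lambda_\nu(s)},\qquad r=w\nu,\qquad
\xi=s(L-\E_rL),\qquad v=\E_r\xi^2.
\]
Because $\E_r[1/w]=1$, we have $w=e^{\xi+d}$ with $d=\log\E_re^{-\xi}>0$. Direct substitution gives
\[
K(\nu,\beta)=\E_rL-d,\qquad
\Lambda_\nu(1-\beta^2)=(1-\beta^2)\E_rL-d+\log\E_re^{\beta\xi}.
\]
Thus $K<\Psi$ and \eqref{eq:psiR} imply $\log\E_re^{\beta\xi}>\beta^2d$. By Lemma~\ref{lem:skew},
\begin{equation}\label{eq:cov}
\operatorname{Cov}_r(w,L)=\frac{e^d}{s}\,\E_r[\xi e^\xi]\ge\frac vs.
\end{equation}
The elementary inequality $(w-1)^2/w\ge(\log w)^2$ also gives
\begin{equation}\label{eq:chi}
\chi:=\E_\nu(w-1)^2\ge\E_r(\log w)^2=v+d^2>v.
\end{equation}

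For small $\theta>0$, apply the binary mechanism $W(\pm|x)=\frac12[1\pm\theta(w(x)-1)]$. Its outputs are equally likely, its posteriors are $\nu_\pm=\nu\pm\theta(r-\nu)$, and its leakage is $\iota=\frac12\theta^2\chi+o(\theta^2)$. Define $\beta'<\beta$ by $\epsilon_{\beta'}=\epsilon_\beta-\iota$. Follow each output with an optimal mechanism for its posterior. The chain rule gives $\Psi(\nu,\beta)\le\frac12\sum_\pm\Psi(\nu_\pm,\beta')$. By the maximality of $\Psi-K$, it follows that
\begin{equation}\label{eq:maxprin}
K(\nu,\beta)\le\tfrac12\sum_\pm K(\nu_\pm,\beta').
\end{equation}

We expand the right side. With $f(t)=\E_re^{tL}/\E_\nu e^{tL}-1$,
\[
\tfrac12\sum_\pm\Lambda_{\nu_\pm}(t)=\Lambda_\nu(t)+\tfrac12\log\bigl(1-\theta^2f(t)^2\bigr),\qquad
f(s)=\chi,\quad f'(s)=\operatorname{Cov}_r(w,L).
\]
Furthermore, $\partial_\beta K(\nu,\beta)=-\beta v/s^2$ and $\beta-\beta'=\iota(1-\beta^2)/\beta+o(\theta^2)$. Since $(1-\beta^2)/s^2=1+2\beta/s$, we obtain
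\[
\tfrac12\sum_\pm K(\nu_\pm,\beta')-K(\nu,\beta)
=\frac{\theta^2\chi}{2}\Bigl[v-\chi+2\beta\Bigl(\frac vs-\operatorname{Cov}_r(w,L)\Bigr)\Bigr]+o(\theta^2).
\]
The bracket is negative by \eqref{eq:cov} and \eqref{eq:chi}. This contradicts \eqref{eq:maxprin} for small $\theta$.
\end{proof}

\end{document}
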